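# Normal fluctuations and exact simulation of two-dimensional Markov random fields

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine when coupling from the past converges in $O(N\log N)$ steps for Markov random fields on $N$-site rectangles of the square lattice. Spins take finitely many values, and interactions are bounded and of finite range, but need not be weak. Hard constraints are allowed if each site has a state compatible with everything. Without assuming monotonicity, we show that a block version of the algorithm has this running time, uniformly over subrectangles and boundary conditions, if and only if Lipschitz statistics of rectangles of side at most $L$ have variance $O(L^2)$, uniformly in the same sense. For periodic attractive interactions the criterion becomes thermodynamic. The monotone Propp–Wilson algorithm needs $O(N\log N)$ steps if the free energy has bounded second difference quotients at the given external field, and at least of order $N^{3/2}/\log N$ steps on squares otherwise. In particular, at every temperature, it is fast for all external fields outside a closed set of Lebesgue measure zero.

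## 1. Introduction

The **coupling from the past** (CFTP) method of Propp and Wilson [21] turns a Markov chain into an unbiased sampler which decides by itself when to stop. Häggström and Nelander [11], and independently Huber [13], freed the method from monotonicity assumptions by keeping track of the values still possible at each site. Theorem 7.1 of [11] shows that this takes $O(N\log N)$ steps on $N$ sites when the interactions are sufficiently weak.

The square lattice experiments in [11] show that weak interaction is far from necessary, and that running times eventually rise steeply as a phase transition is approached. That paper ends by asking for other general criteria. Two questions thus present themselves:

(i) Which property of a Markov random field is actually responsible for rapid convergence?

(ii) Is a phase transition, in the sense of a singularity of the free energy, the only thing that can slow the algorithm down?

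We answer these in two dimensions, for the bounded finite-range interactions specified in Section 2.

(i') With or without monotonicity, block CFTP converges in $O(N\log N)$ steps, uniformly over rectangles and boundary conditions, precisely when Lipschitz statistics have fluctuations of at most central limit size, uniformly in the same sense (Theorem 4.1).

(ii') For periodic attractive interactions, the answer to (ii) is yes. Monotone CFTP takes $O(N\log N)$ steps precisely when the susceptibility is finite, and this is the case for an open set of external fields of full measure (Theorem 4.2).

Much is known about the consequences of spatial mixing. Strong spatial mixing is equivalent to uniform functional inequalities and to rapid mixing of local dynamics [25, 8], and it gives efficient exact samplers on lattices [24, 9, 3]. In two dimensions, weak spatial mixing implies strong spatial mixing on squares [16]. Concentration inequalities can in turn be derived from mixing or from finitary codings; see [5]. In all these results the hypothesis is already a form of mixing. Spectral independence [6] is a variance condition, but it has to hold after fixing the spins on arbitrary sets of sites. The general reduction from rapid mixing to exact sampling in [10] gives quadratic running times for spin systems.

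Our hypothesis in (ii') concerns only the free energy of the infinite system. Results of this kind have rested on properties of particular models. Simon [23] used correlation inequalities to show that finite susceptibility implies exponential decay of correlations for zero-field Ising ferromagnets, and Schonmann and Shlosman [22] completed the mixing diagram of the planar Ising model. For general attractive fields, finite susceptibility was known to give a central limit theorem [18]. To our knowledge it was not known to give exponential decay, nor was exponential decay known for almost every external field.

The idea is as follows. Normal fluctuations allow a change of boundary condition to alter only $O(L)$ spins in a region of side $L$. In the plane this means $O(1)$ spins on each of about $L$ concentric shells. A signal carried by so few spins has a fixed chance of being lost at each shell, and so it does not get through. The new part of the paper is this passage from fluctuations to mixing (Lemmas 6.1, 7.2 and 7.3). The passage from mixing to algorithms follows known lines, but we include proofs.

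Section 2 describes the models and Section 3 the algorithms. The results are stated in Section 4. Section 5 contains the lemma on shells, which is applied to general fields in Section 6 and to attractive ones in Section 7. Section 8 discusses limitations.

## 2. Markov random fields

Distances $|u-v|$ in $\mathbb Z^2$ are measured in the maximum norm, and $B_r(v)=\{u:|u-v|\le r\}$. The **size** of a rectangle is the number of sites on its longer side. Let $S=\{0,\dots,q\}$, and let $V$ be a rectangle with $N\ge2$ sites.

**Definition 2.1.** *A **field of class** $(q,\rho,b)$ on $V$, where $\rho\ge1$ is an integer, is a probability measure*
$$\pi(x)\ \propto\ \prod_A\psi_A(x_A),\qquad x\in S^V,$$
*the product being over nonempty $A\subseteq V$ of diameter at most $\rho$. Each value of each $\psi_A$ is either $0$ or lies in $[1/b,b]$. Moreover, each site $v$ has a **safe state** $o_v$ such that $\psi_A(x_A)>0$ whenever $x_v=o_v$ for some $v\in A$.*

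The last requirement is automatic if there are no hard constraints. Configurations of positive probability are called **feasible**.

For $\Lambda\subseteq V$, let $\partial\Lambda$ be the set of sites of $V\setminus\Lambda$ within distance $\rho$ of $\Lambda$. For any $\xi\in S^V$, feasible or not, give $x\in S^\Lambda$ the weight $\prod_{A\cap\Lambda\ne\emptyset}\psi_A$, evaluated at $x$ on $\Lambda$ and at $\xi$ elsewhere. Write $Z_\Lambda^\xi$ for the total weight, which is positive because of the safe states, and $\pi_\Lambda^\xi$ for the normalized measure. It depends on $\xi$ only through $\partial\Lambda$. For $\Lambda'\subseteq\Lambda$, its conditional distributions on $\Lambda'$ are the measures $\pi_{\Lambda'}^\eta$.

We write $\mu|_U$ for the marginal on $U$ and $\|\mu-\nu\|$ for total variation distance. A function is **Lipschitz** if changing one spin changes it by at most 1. The smallest expected number of disagreeing sites in a coupling of $\mu$ and $\nu$ is denoted $W(\mu,\nu)$. By Kantorovich duality, it equals the supremum of $\mu(f)-\nu(f)$ over Lipschitz $f$.

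**Lemma 2.2.** *There is a $\beta=\beta(q,\rho,b)\ge1$ such that the following hold.*

*(a) If $\xi$ and $\xi'$ differ at $k$ sites of $\partial\Lambda$, then $\|\pi_\Lambda^\xi-\pi_\Lambda^{\xi'}\|\le1-e^{-\beta k}$ and $|\log Z_\Lambda^\xi-\log Z_\Lambda^{\xi'}|\le\beta k$.*

*(b) If $\xi'$ arises from $\xi$ by giving a site $y\notin\Lambda$ its safe state, then $\pi_\Lambda^\xi\propto g\,\pi_\Lambda^{\xi'}$, where $0\le g\le e^\beta$ and $g$ depends only on $\Lambda\cap B_\rho(y)$. Moreover $\pi_{\Lambda'}^\eta(g)\ge e^{-\beta}$ for all $\eta$ and all $\Lambda'$ with $\Lambda\cap B_\rho(y)\subseteq\Lambda'\subseteq\Lambda$.*

**Proof.** Each site belongs to boundedly many sets $A$. It therefore takes its safe state with conditional probability at least some $\alpha>0$, whatever the other spins are. Hence $\pi_\Lambda^\xi(x_U=o_U)\ge\alpha^{|U|}$ for $U\subseteq\Lambda$.

For (a), let $U$ consist of the $O(k)$ sites of $\Lambda$ within distance $\rho$ of the $k$ given sites. On the event $\{x_U=o_U\}$, the $O(k)$ factors which distinguish $\xi$ from $\xi'$ are positive constants. So the two measures agree when conditioned on this event, and the two weights of the event differ by a factor $e^{O(k)}$. Both claims follow.

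For (b), let $g$ be the ratio of the products of the factors containing $y$ and meeting $\Lambda$, evaluated with $\xi$ and with $\xi'$. It is bounded above, and it is bounded below when all of $\Lambda\cap B_\rho(y)$ is safe. ∎

**Definition 2.3.** *A field is **attractive** if $\psi_A(x\vee y)\psi_A(x\wedge y)\ge\psi_A(x)\psi_A(y)$ for all $A,x,y$.*

For attractive fields, $\pi_\Lambda^\xi$ is stochastically increasing in $\xi$, and increasing functions have nonnegative covariance under it. These are the Holley and FKG inequalities, which do not require strict positivity [1]. The feasible configurations form a lattice, and so have a largest and a smallest element.

A **periodic interaction** is a family of factors as in Definition 2.1 on all of $\mathbb Z^2$, invariant under $\kappa\mathbb Z^2$ for some integer $\kappa\geq 1$. An **external field** $h\in\mathbb R$ multiplies each $\psi_{\{v\}}(i)$ by $e^{hi}$. We then write $\pi_{\Lambda,h}^\xi$ and $Z_{\Lambda,h}^\xi$. In the attractive case, $\pi_{\Lambda,h}^\xi$ is also stochastically increasing in $h$. As usual, the free energy
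$$p(h)=\lim|\Lambda|^{-1}\log Z_{\Lambda,h}^\xi$$
exists along growing squares, does not depend on $\xi$, and is convex. Its second difference quotient
$$\chi(h,\delta)=\frac{p(h+\delta)-2p(h)+p(h-\delta)}{\delta^2}$$
is the susceptibility at resolution $\delta$.

A **boundary condition** for a rectangle $V$ either assigns a value to each site outside $V$ or deletes it, together with the factors containing it. Free boundary is thus included. The result is a field on $V$ whose class does not depend on $V$ or on the boundary condition, and it is attractive if the interaction is.

**Example 2.1: Ferromagnets.** Ising models with nonnegative finite-range couplings are attractive. So are grey-level models with factors $\exp(-\Phi(x_u-x_v))$, $\Phi$ convex, and arbitrary positive single-site weights.

**Example 2.2: The hard-core model.** On $\mathbb Z^2$ this becomes attractive when the two states are interchanged at odd sites. "Empty" is safe, and the field $h$ gives the two sublattices activities $ae^h$ and $ae^{-h}$.

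**Example 2.3: The Widom–Rowlinson model.** Again "empty" is safe. With two particle types the model is attractive when "empty" is placed between them, and $h$ gives the types activities $ae^h$ and $ae^{-h}$. The model with more types is covered by Definition 2.1, as are Potts models and spin glasses with bounded couplings.

## 3. The algorithms

### 3.1. The Gibbs sampler

The **$\ell$-blocks** of $V$ are the intersections with $V$ of the translates of an $\ell\times\ell$ square that meet $V$, counted with multiplicity. Their number $J$ satisfies $N\le J\le\ell^2N$. Each site lies in exactly $\ell^2$ blocks. If $\ell\ge\rho$, it lies on the boundary of at most $(\ell+2\rho)^2-\ell^2\le8\rho\ell$ blocks.

In state $\xi$, the $\ell$-block Gibbs sampler picks a block $Q$ uniformly and resamples it from $\pi_Q^\xi$. It is reversible for $\pi$. The case $\ell=1$ is the ordinary Gibbs sampler.

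### 3.2. CFTP

For attractive fields, **monotone CFTP** [21] couples ordinary Gibbs samplers by applying their conditional quantile functions to a common uniform variable. This preserves order, so only the chains started from the largest and smallest feasible states need to be run. We write $T_*$ for the number of steps into the past needed for them to meet by time 0. It has the same distribution as their forward meeting time.

For general fields we use **block CFTP**, a block version of the algorithm of [11] similar to that of [24]. It has integer parameters $\ell$ and $r$. At each time some sites are *uncertain*, and all copies of the chain have the same known values at the other sites.

When the block $Q$ is chosen, let $U$ be the set of uncertain sites in $\partial Q$, and put
$$Q'=Q\setminus\bigcup_{y\in U}B_r(y),\qquad \underline\pi(z)=\min_\xi\pi_Q^\xi(x_{Q'}=z).$$
The minimum is over all $\xi$ that agree with the known values. With probability $\underline\pi(z)$, all copies receive the pattern $z$ on $Q'$. Then $Q'$ becomes known and $Q\setminus Q'$ becomes uncertain. With the remaining probability the step *fails*. A copy in state $\xi$ then draws $z$ with probability proportional to $\pi_Q^\xi(x_{Q'}=z)-\underline\pi(z)$, and all of $Q$ becomes uncertain. In both cases each copy fills in $Q\setminus Q'$ from its own conditional distribution. These individual draws are made with shared uniform variables.

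Each copy is an $\ell$-block Gibbs sampler. The arithmetic cost of a step is bounded in terms of $q$, $\rho$ and $\ell$.

Since the coupling depends on the uncertain set, we arrange the steps in independent epochs, as in [4]. An epoch starts with all sites uncertain and lasts $T=\lceil2N\log(2N)\rceil$ steps. It defines a random map $F$ of $S^V$. Generate such maps $F_{-1},F_{-2},\dots$ until some epoch $-j$ ends with no uncertain site. Output the constant value of $F_{-1}\circ\dots\circ F_{-j}$, and set $T_*=jT$.

Whenever $j$ is a.s. finite, the output has distribution $\pi$. Indeed, if $X$ is an independent sample from $\pi$, then $F_{-1}\circ\dots\circ F_{-n}(X)$ has distribution $\pi$ for each $n$, and it equals the output once $n\ge j$.

## 4. Convergence rates

Our first result involves neither monotonicity nor periodicity. Its hypothesis is that
$$\operatorname{Var}_{\pi_\Lambda^\xi}(f)\ \le\ KL^2\tag{4.1}$$
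for every $L$, every rectangle $\Lambda\subseteq V$ of size at most $L$, every $\xi$, and every Lipschitz $f$ on $S^\Lambda$. For independent spins this holds with $K=1$.

**Theorem 4.1.** *Let $\pi$ be a field of class $(q,\rho,b)$ on a rectangle $V$.*

*(i) If (4.1) holds, then there are $\ell$ and $r$, depending only on $q,\rho,b,K$, for which block CFTP gives an unbiased sample from $\pi$ and*
$$E[T_*]\ \le\ 2\lceil2N\log(2N)\rceil.$$
*The same is true of each $\pi_\Lambda^\xi$ with $\Lambda\subseteq V$ a rectangle and $N=|\Lambda|$.*

*(ii) Conversely, suppose there are $\ell$ and $C_0$ with the following property. For each such $\pi_\Lambda^\xi$, the $\ell$-block Gibbs samplers started from all feasible states can be coupled so as to coalesce in expected time at most $C_0|\Lambda|\log(2|\Lambda|)$. Then (4.1) holds, with $K$ depending only on $q,\rho,b,\ell,C_0$.*

For a periodic attractive interaction, let $+$ and $-$ denote the constant configurations $q$ and $0$. Measure the influence of the boundary by
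$$m(L)=\max_v\left[\pi^+_{B_L(v),h}(x_v)-\pi^-_{B_L(v),h}(x_v)\right].$$

**Theorem 4.2.** *Fix a periodic attractive interaction on $\mathbb Z^2$. For each $h$, exactly one of the following holds, with positive constants $c,C$ depending on the interaction and on $h$.*

*(R) The quotient $\chi(h,\delta)$ stays bounded as $\delta\downarrow0$, and $m(L)\le Ce^{-cL}$. On every rectangle, with every boundary condition, monotone CFTP has*
$$E[T_*]\ \le\ CN\log N.$$

*(C) We have $\limsup_{\delta\downarrow0}\chi(h,\delta)/\log(1/\delta)>0$, and $m(L)\ge c\,(\log L)/L$ for all large $L$. On every sufficiently large square, with every boundary condition, monotone CFTP has*
$$E[T_*]\ \ge\ cN^{3/2}/\log N.$$

*The set of $h$ for which (C) holds is closed and has Lebesgue measure zero.*

The exceptional set cannot be dispensed with: for the Ising model at or below the critical temperature it contains $h=0$. Outside it, rapid exact simulation survives perturbations which destroy both monotonicity and periodicity.

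**Corollary 4.3.** *In case (R) there are $\varepsilon>0$, $\ell$ and $r$ with the following property. Take any rectangle and boundary condition, and multiply each factor by an arbitrary function of its spins with values in $[e^{-\varepsilon},e^\varepsilon]$. For the resulting field, block CFTP has $E[T_*]\le2\lceil2N\log(2N)\rceil$.*

## 5. Loss of information across shells

The next lemma is a spatial counterpart of the dissipation of information along a chain of noisy channels with an input constraint, studied by Polyanskiy and Wu [20].

**Lemma 5.1.** *Let $\mu=\pi_\Lambda^\xi$ and $\nu=\pi_\Lambda^{\xi'}$, and let $\Lambda_0\subseteq\dots\subseteq\Lambda_n\subseteq\Lambda$ with $n\ge2$. Suppose that for $j<n$, each site of $\partial\Lambda_j$ either belongs to $\Lambda_{j+1}$, or lies outside $\Lambda$ and has the same value in $\xi$ and $\xi'$. Put $\Gamma_j=\Lambda_{j+1}\setminus\Lambda_j$. If*
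$$\sum_{j<n}W(\mu|_{\Gamma_j},\nu|_{\Gamma_j})\ \le\ kn,$$
*then*
$$\|\mu|_{\Lambda_0}-\nu|_{\Lambda_0}\|\ \le\ \max\left\{\frac2{\sqrt n},\ \frac{4\beta k}{\log n}\right\}.$$

**Proof.** Let $t_j=\|\mu|_{\Lambda_j}-\nu|_{\Lambda_j}\|$ and $w_j=W(\mu|_{\Gamma_j},\nu|_{\Gamma_j})$. The $t_j$ are nondecreasing, and we may assume $t_0>0$.

The two measures have the same conditional distribution on $\Lambda_j$ given $\Gamma_j$. Hence $\|\mu|_{\Gamma_j}-\nu|_{\Gamma_j}\|=t_{j+1}$, and we can write
$$\mu|_{\Gamma_j}-\nu|_{\Gamma_j}=t_{j+1}(\mu'-\nu')$$
with probability measures $\mu'$ and $\nu'$. By duality, $W(\mu',\nu')=w_j/t_{j+1}$. Let $D$ be the number of disagreements in an optimal coupling of $\mu'$ and $\nu'$. Lemma 2.2(a) and Jensen's inequality give
$$t_j\ \le\ t_{j+1}E[1-e^{-\beta D}]\ \le\ t_{j+1}\left(1-e^{-\beta w_j/t_{j+1}}\right).$$

At least $n/2$ indices have $w_j\le2k$, and for each of these $t_{j+1}-t_j\ge t_0e^{-2\beta k/t_0}$. The increments sum to at most 1, so
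$$\frac n2\,t_0\,e^{-2\beta k/t_0}\le1.$$
If $t_0>2/\sqrt n$, this forces $e^{2\beta k/t_0}>\sqrt n$, which is the second bound. ∎

## 6. The general case

Two quantities will be used. Let $R(L)$ be the largest value of $W(\pi_\Lambda^\xi,\pi_\Lambda^{\xi'})$ when $\Lambda\subseteq V$ is a rectangle of size at most $L$ and $\xi,\xi'$ differ at one site. For such $\Lambda$ and arbitrary $\eta,\eta'$, the triangle inequality gives
$$W(\pi_\Lambda^\eta,\pi_\Lambda^{\eta'})\ \le\ R(L)\,\bigl|\{u\in\partial\Lambda:\eta_u\ne\eta'_u\}\bigr|.\tag{6.1}$$

For $r\ge\rho$, let $\theta(r)$ be the largest total variation distance between the marginals of $\pi_\Lambda^\xi$ and $\pi_\Lambda^{\xi'}$ on $\Lambda\cap B_\rho(y)$. Here $y\in V$, the set $\Lambda\subseteq V\cap B_r(y)$ is a rectangle, and $\xi,\xi'$ agree on $B_r(y)$.

In this section, constants $c,C$ depend only on $q,\rho,b$ and on the constants in the hypothesis at hand.

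**Lemma 6.1.** *If (4.1) holds, then $R(L)\le CL(\log L)^{-1/3}$ for all $L\ge2$.*

**Proof.** Let $\Lambda$ have size at most $L$, and let $\xi,\xi'$ differ only at $y\notin\Lambda$. At the price of a factor 2, we may assume $\xi'_y=o_y$. Put $\mu=\pi_\Lambda^{\xi'}$ and $\nu=\pi_\Lambda^\xi$.

For $U\subseteq\Lambda$, the density $G_U$ of $\nu|_U$ with respect to $\mu|_U$ is at most $e^{2\beta}$, by Lemma 2.2(b). Hence
$$\operatorname{Var}_\mu(G_U)\le e^{2\beta}\mu(|G_U-1|)=2e^{2\beta}\|\mu|_U-\nu|_U\|.$$
For Lipschitz $f$ on $S^U$ we have $\nu(f)-\mu(f)=\operatorname{Cov}_\mu(f,G_U)$. So (4.1) and the Cauchy–Schwarz inequality give
$$W(\mu|_U,\nu|_U)\ \le\ CL\,\|\mu|_U-\nu|_U\|^{1/2}.\tag{6.2}$$
In particular,
$$R(L)\le CL\quad\text{for all }L.\tag{6.3}$$

We may now assume that $L$ is large. Let $n=\lfloor L/(\rho(\log L)^{1/3})\rfloor$ and
$$\Lambda_j=\Lambda\setminus B_{(n+1-j)\rho}(y),\qquad j=0,\dots,n.$$
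These sets satisfy the assumptions of Lemma 5.1. The shells $\Gamma_j$ are disjoint, so their $W$-distances sum to at most $W(\mu,\nu)\le CL$. We can thus take $k=C(\log L)^{1/3}$, and obtain
$$\|\mu|_{\Lambda_0}-\nu|_{\Lambda_0}\|\le C(\log L)^{-2/3}.$$
By (6.2), the marginals on $\Lambda_0$ have a coupling with at most $CL(\log L)^{-1/3}\le Cn$ expected disagreements.

It remains to extend this coupling to the sites near $y$. The $n$ shells
$$\Lambda\cap\bigl(B_{(i+1)\rho}(y)\setminus B_{i\rho}(y)\bigr),\qquad n<i\le2n,$$
are disjoint subsets of $\Lambda_0$, so one of them carries at most $C$ expected disagreements. For this $i$, let $B=\Lambda\cap B_{i\rho}(y)$, a rectangle of size at most $4n\rho+1$. Keep the coupling on $\Lambda\setminus B$, and fill in $B$ by optimally coupling the two conditional distributions. The boundary conditions of $B$ differ only in the chosen shell and at $y$. By (6.1) and (6.3),
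$$W(\mu,\nu)\le Cn+(C+1)R(4n\rho+1)\le Cn.\qquad ∎$$

The gain over (6.3) is small, but it brings us within reach of the argument of Dobrushin and Shlosman [7].

**Lemma 6.2.** *Suppose that $R(L)\le L/(120\rho)$ for some $L\ge\rho$. Then*
$$\theta(r)\le32\rho\,rL\,e^{-(r-\rho)/L}\qquad(r\ge\rho),$$
*and $\operatorname{Var}_{\pi_\Lambda^\xi}(f)\le L^4|\Lambda|$ for all rectangles $\Lambda\subseteq V$, all $\xi$ and all Lipschitz $f$.*

**Proof.** Let $\Lambda$ be any rectangle, let $\xi,\xi'$ differ only at $y\notin\Lambda$, and put $\omega_v=e^{|v-y|/L}$. Choose a coupling of $\pi_\Lambda^\xi$ and $\pi_\Lambda^{\xi'}$ whose disagreement probabilities $D_v$ minimize $\Sigma=\sum_v\omega_vD_v$.

Resampling an $L$-block $Q$ of $\Lambda$ in both configurations, according to (6.1), gives another coupling. Also $\omega_v\le e^2\omega_u$ for $v\in Q$ and $u\in\partial Q$. Minimality therefore implies
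$$\sum_{v\in Q}\omega_vD_v\ \le\ e^2R(L)\Bigl(\sum_{u\in\Lambda\cap\partial Q}\omega_uD_u+\mathbf 1_{\{y\in\partial Q\}}\Bigr).$$
Summing over $Q$ gives $L^2\Sigma\le e^2R(L)(8\rho L\Sigma+9L^2)$. Since $8e^2<60$, we get $\Sigma\le2L$. A change at one boundary site thus alters the joint law of all spins at distance more than $s$ from it by at most $2Le^{-s/L}$.

In the definition of $\theta(r)$, the boundary conditions differ at no more than $16\rho r$ relevant sites, each at distance more than $r-\rho$ from $B_\rho(y)$. Changing them one at a time proves the first claim.

For the second claim, consider the $L$-block Gibbs sampler for $\pi_\Lambda^\xi$, with $J\le L^2|\Lambda|$ blocks. By (6.1), one step from any two states can be coupled so that the expected number of disagreements is multiplied by at most
$$1-\frac{L^2-8\rho LR(L)}J\ \le\ 1-\frac1{2|\Lambda|}.$$
Such a contraction factor bounds the modulus of every eigenvalue other than 1 [14, Theorem 13.1]. So the spectral gap is at least $1/(2|\Lambda|)$. A Lipschitz function has Dirichlet form at most $L^4/2$, and the variance bound follows. ∎

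**Lemma 6.3.** *Suppose that $\theta(r)\le C_1r^{-3}$ for all $r\ge\rho$. Then for all sufficiently large $\ell$ we have $R(\ell)\le C\ell^{4/5}$, and block CFTP with $r=\lceil\ell^{2/5}\rceil$ has $E[T_*]\le2T$.*

**Proof.** Let $Q$ be a rectangle of size at most $\ell$, let $y\in\partial Q$, and put $B=Q\cap B_r(y)$. Let $\xi'$ arise from $\xi$ by making $y$ safe. For a pattern $z$ on $Q\setminus B$, Lemma 2.2(b) gives
$$\pi_Q^\xi(z)=\pi_Q^{\xi'}(z)\,\frac{\pi_B^{z\xi'}(g)}{\pi_Q^{\xi'}(g)},$$
where $z\xi'$ equals $z$ on $Q\setminus B$ and $\xi'$ elsewhere. The numerator of the fraction varies with $z$ by at most $e^\beta\theta(r)$. The denominator is an average of the numerators, and is at least $e^{-\beta}$. So the fraction is at least $1-e^{2\beta}\theta(r)$.

Now let $U$ and $Q'$ be as in Section 3.2. Let $\xi^\circ$ be safe on $U$ and agree with the known values. Changing the sites of $U$ one at a time, we find that
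$$\underline\pi(z)\ge\bigl(1-e^{2\beta}\theta(r)\bigr)^{|U|}\,\pi_Q^{\xi^\circ}(x_{Q'}=z).$$
The step therefore fails with probability at most $|U|e^{2\beta}\theta(r)$. The expected number of uncertain sites it leaves in $Q$ is at most
$$|U|\bigl((2r+1)^2+e^{2\beta}\theta(r)\ell^2\bigr)\ \le\ C\ell^{4/5}|U|.$$
The case $|U|=1$ gives the bound on $R(\ell)$.

Let $Y_t$ be the number of uncertain sites after $t$ steps of an epoch. For large $\ell$,
$$E[Y_{t+1}]\ \le\ \Bigl(1-\frac{\ell^2-8\rho\ell\cdot C\ell^{4/5}}J\Bigr)E[Y_t]\ \le\ \Bigl(1-\frac1{2N}\Bigr)E[Y_t].$$
Thus $E[Y_T]\le Ne^{-T/(2N)}\le1/2$, and on average at most two epochs are needed. ∎

We also need the familiar fact that disagreements travel at finite speed. Let $\mathcal E(y,r,t)$ be the event that the first $t$ blocks chosen by an $\ell$-block Gibbs sampler contain a chain, in chronological order, with the following properties. The first block is within distance $\rho$ of the complement of $B_r(y)$, consecutive blocks are within distance $\rho$ of each other, and the last block meets $B_\rho(y)$.

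Consider two samplers which start equal on $B_r(y)$, use the same blocks, and update identically whenever their boundary values agree. Outside $\mathcal E(y,r,t)$, they are equal on $B_\rho(y)$ at time $t$.

A chain as above has at least $k=\lfloor(r-\rho)/(\ell+\rho)\rfloor$ blocks. Counting backwards, there are at most $D=(2\ell+2\rho)^2$ choices for each. So the event has probability at most $\binom tk(D/J)^k\le(eDt/(kJ))^k$. Hence, for some $c=c(\ell,\rho)>0$ and all large $r$,
$$P(\mathcal E(y,r,t))\le2^{-cr}\qquad\text{whenever }t\le crJ.\tag{6.4}$$

**Proof of Theorem 4.1.** Under (4.1), Lemma 6.1 supplies an $L$, depending only on $q,\rho,b,K$, to which Lemma 6.2 applies. Lemma 6.3 then bounds $E[T_*]$, and unbiasedness was shown in Section 3.2. The hypothesis is inherited by each $\pi_\Lambda^\xi$, so (i) follows.

For (ii) we argue as in [8]. Take $y,\Lambda,\xi,\xi'$ as in the definition of $\theta(r)$. Run the samplers for $\pi_\Lambda^\xi$ and $\pi_\Lambda^{\xi'}$ from the all-safe configuration for $t=\lfloor crJ\rfloor$ steps.

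By hypothesis and Markov's inequality, each $\lceil2C_0|\Lambda|\log(2|\Lambda|)\rceil$ steps contract total variation distances by a factor of at least 2. Since $J\ge|\Lambda|$ and $|\Lambda|\le(2r+1)^2$, each sampler ends within $Ce^{-cr/\log r}$ of its equilibrium. By (6.4), the two can be coupled to agree on $\Lambda\cap B_\rho(y)$ except with probability $2^{-cr}$. Hence $\theta(r)\le Ce^{-cr/\log r}$.

Lemma 6.3 now gives $R(L)\le CL^{4/5}$ for large $L$, and the variance bound in Lemma 6.2 gives (4.1). ∎

## 7. Monotone cases

Fix a periodic attractive interaction and a value of $h$. Choose $\beta$ so that Lemma 2.2 holds for all external fields in $[h-1,h+1]$. Put
$$\gamma(L)=L\,m(L).$$
Call $h$ **regular** if $\gamma(L)<1/(32\rho)$ for some $L\ge\rho$, and **critical** otherwise. We shall show that these two cases are (R) and (C).

We use the following consequences of monotonicity. For fixed $v$, the difference $\pi_\Lambda^+(x_v)-\pi_\Lambda^-(x_v)$ is nonnegative and decreases as $\Lambda$ grows. In a monotone coupling of $\pi_\Lambda^+$ and $\pi_\Lambda^-$, it bounds the probability of a disagreement at $v$. Finally, as $\eta$ varies, $\pi^\eta_{B_L(v)}(x_v)$ stays in an interval of length $m(L)$.

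### 7.1. From the free energy to exponential decay

The first lemma is the finite-size criterion of Martinelli and Olivieri [15].

**Lemma 7.1.** *The set of regular $h$ is open. Near each of its points, $m(L)\le Ce^{-cL}$ with uniform constants.*

**Proof.** For $L\ge\rho$, the set $\partial B_L(v)$ has at most $16\rho L$ sites. Couple the $+$ and $-$ measures on $B_{L+\rho+r}(v)$ monotonically. They disagree somewhere on $\partial B_L(v)$ with probability at most $16\rho L\,m(r)$. Hence
$$m(r+L+\rho)\le16\rho\,\gamma(L)\,m(r).$$
At a regular $h$, the factor $16\rho\gamma(L)$ is less than $1/2$ for some $L$. For this $L$ it remains so nearby, by continuity. ∎

Lemma 5.1 allows us to replace the small constant in this criterion by a growing function.

**Lemma 7.2.** *There are $c_0>0$ and $L_0$ such that $h$ is regular if $\gamma(L)\le c_0\log L$ for some $L\ge L_0$.*

**Proof.** Fix $v$, and apply Lemma 5.1 to the $+$ and $-$ measures on $B_{3L}(v)$, with
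$$\Lambda_j=B_{L+(j+1)\rho}(v),\qquad n=\lfloor L/\rho\rfloor-1.$$
Each shell $\Gamma_j$ lies in $B_{2L}(v)$ and has at most $32\rho L$ sites. Each of these disagrees with probability at most $m(L)$ in a monotone coupling. So we may take $k=32\rho\gamma(L)$.

If $c_0$ is small and $L_0$ is large, the two marginals on $\Lambda_0$ are then within total variation distance $1/6$. The conditional mean of $x_v$ given the outside of $B_L(v)$ is a function of the spins in $\Lambda_0$, with oscillation at most $m(L)$. Thus $m(3L)\le m(L)/6$, that is,
$$\gamma(3L)\le\gamma(L)/2.$$
The hypothesis therefore holds again at $3L$, and $\gamma(3^jL)\to0$. ∎

The next lemma brings in the free energy. It compares a volume term with a surface term that counts only disagreeing sites. Aizenman and Peled [2] use a comparison of this kind for the random field Ising model.

**Lemma 7.3.** *Let $A=192\kappa^2\beta\rho$. For every multiple $L\ge A$ of $\kappa$,*
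$$\gamma(3L)\ \le\ \tfrac12\gamma(L)+3\kappa^2A\,\chi(h,A/L).$$

**Proof.** Put $\delta=A/L\le1$. Let $B$ be an $L\times L$ square, and let $\widehat B$ be the set of sites within distance $L+\rho$ of $B$. Write $\mu^\pm=\pi^\pm_{\widehat B,h}$ and $M_B=\sum_{v\in B}x_v$. Consider the function
$$\Phi(\eta)=\log Z^\eta_{B,h+\delta}-\log Z^\eta_{B,h}=\int_0^\delta\pi^\eta_{B,h+s}(M_B)\,ds.$$
We claim that
$$\mu^-(\Phi)\ \le\ L^2\bigl(p(h+\delta)-p(h)\bigr).\tag{7.1}$$

Granting this, we finish as follows. By Lemma 2.2(a), changing one spin of $\partial B$ changes $\Phi$ by at most $2\beta$. The set $\partial B$ has at most $8\rho L$ sites, and each has its ball of radius $L$ inside $\widehat B$. A monotone coupling therefore gives
$$\mu^+(\Phi)\le\mu^-(\Phi)+16\beta\rho\gamma(L).$$
Also $\Phi(\eta)\ge\delta\,\pi^\eta_{B,h}(M_B)$, by monotonicity in the external field. Hence
$$\delta\,\mu^+(M_B)\ \le\ L^2\bigl(p(h+\delta)-p(h)\bigr)+16\beta\rho\gamma(L).$$
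The same argument applied to the spins $q-x_v$ gives
$$\delta\,\mu^-(M_B)\ \ge\ L^2\bigl(p(h)-p(h-\delta)\bigr)-16\beta\rho\gamma(L).$$

For $v\in B$ we have $\widehat B\subseteq B_{3L}(v)$. By periodicity, at least $(L/\kappa)^2$ sites of $B$ attain the maximum defining $m(3L)$. Subtracting the last two inequalities, we get
$$(L/\kappa)^2\,m(3L)\ \le\ \mu^+(M_B)-\mu^-(M_B)\ \le\ L^2\delta\,\chi(h,\delta)+\frac{32\beta\rho\gamma(L)}\delta.$$
Multiplication by $3\kappa^2/L$ gives the lemma.

To prove (7.1), tile a square $\Lambda$ with $n^2$ translates $B'$ of $B$ by vectors in $L\mathbb Z^2$. All but $O(n)$ of them have $\widehat{B'}\subseteq\Lambda$. For such $B'$ and $s\ge0$, the marginal of $\pi^-_{\Lambda,h+s}$ on $\widehat{B'}$ dominates the corresponding translate of $\mu^-$. The function $\eta\mapsto\pi^\eta_{B',h+s}(M_{B'})$ is increasing, and its mean under $\pi^-_{\Lambda,h+s}$ is $\pi^-_{\Lambda,h+s}(M_{B'})$. Sum over these $B'$, use that spins are nonnegative, and integrate over $s$:
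$$\bigl(n^2-O(n)\bigr)\mu^-(\Phi)\ \le\ \int_0^\delta\pi^-_{\Lambda,h+s}(M_\Lambda)\,ds=\log Z^-_{\Lambda,h+\delta}-\log Z^-_{\Lambda,h}.$$
Dividing by $n^2$ and letting $n\to\infty$ gives (7.1). ∎

### 7.2. Running times

We need the censoring inequality of Peres and Winkler [19, Theorem 1.1]. It says that if the Gibbs sampler of a monotone system is started from its largest state and updates a given sequence of sites, then omitting some of the updates makes the final distribution stochastically larger. Reversing the order gives the corresponding statement for the smallest state.

**Proof of Theorem 4.2.** There are four steps.

*Step 1: the free energy at critical points.* Suppose that $\chi(h,\delta)=o(\log(1/\delta))$. Iterating Lemma 7.3 from a fixed $L$ gives $\gamma(3^jL)=o(j)$, so $h$ is regular by Lemma 7.2. Thus a critical $h$ satisfies the first assertion of (C). It satisfies the second by Lemma 7.2.

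A convex function has a finite second derivative almost everywhere. So the critical set has measure zero, and it is closed by Lemma 7.1.

*Step 2: fluctuations at regular points.* Let $h$ be regular. Take any $V$ and boundary condition, any rectangle $\Lambda\subseteq V$ of size at most $L$, and any $\xi$. All moments in this step refer to $\pi_\Lambda^\xi$. Let $d_u$ be the distance from $u$ to $\mathbb Z^2\setminus\Lambda$.

If $B_{d+\rho}(u)\subseteq\Lambda$ and $v\notin B_d(u)$, then conditioning on the outside of $B_d(u)$ shows that $\operatorname{Cov}(x_u,x_v)\le q\,m(d)$. By Lemma 7.1 and symmetry,
$$\operatorname{Cov}(x_u,x_v)\ \le\ Ce^{-c\min\{|u-v|,\,\max(d_u,d_v)\}}\ \le\ Ce^{-c|u-v|}+Ce^{-c(d_u+d_v)/2}.$$
At most $4L$ sites have a given value of $d_u$. Summing over $u$ and $v$ yields
$$\operatorname{Var}(M_\Lambda)\le CL^2.\tag{7.2}$$
This is uniform in a neighbourhood of $h$. Since $\operatorname{Var}(M_\Lambda)$ is the second derivative of $\log Z_{\Lambda,h}^\xi$ in $h$, it follows that $\chi(h,\delta)\le C$ for small $\delta$.

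If $f$ is Lipschitz, then $M_\Lambda+f$ and $M_\Lambda-f$ are increasing. As in [18], the FKG inequality gives $\operatorname{Var}(f)\le\operatorname{Var}(M_\Lambda)$. Hence (4.1) holds. Lemmas 6.1 and 6.2 now give $\theta(r)\le Ce^{-cr}$, uniformly in $V$ and its boundary condition.

*Step 3: the upper bound.* We follow Mossel and Sly [17]. Let $X_t^\pm$ be the coupled Gibbs samplers started from the two extreme feasible states, and put
$$\Delta(t)=\max_vE[X_t^+(v)-X_t^-(v)].$$
Fix $v$ and let $\Lambda=V\cap B_r(v)$. During steps $t+1,\dots,t+s$, omit all updates outside $\Lambda$. By the censoring inequality, this can only increase the expected difference at $v$ at time $t+s$.

In any $N$ consecutive steps, with probability at least some $c(r)>0$, every site of $\Lambda$ is visited and is left in its safe state. So for any $\varepsilon>0$ we can take $s=C(r,\varepsilon)N$ such that both censored chains end within total variation distance $\varepsilon$ of their equilibria on $\Lambda$.

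Condition on the states at time $t$. If they agree on $\Lambda\cup\partial\Lambda$, then the expected difference at $v$ is zero. The contrary event has probability at most $(2r+2\rho+1)^2\Delta(t)$, and on it the expected difference is at most $q(\theta(r)+2\varepsilon)$. Hence
$$\Delta(t+s)\ \le\ q(2r+2\rho+1)^2(\theta(r)+2\varepsilon)\,\Delta(t).$$
Choose first $r$ and then $\varepsilon$ so that the factor is at most $1/2$. Then
$$P(T_*>t)\le N\Delta(t)\le qN2^{-\lfloor t/s\rfloor},$$
and $E[T_*]\le CN\log N$. So (R) holds at regular points.

*Step 4: the lower bound.* This step is in the spirit of Holley's dichotomy for rates of convergence [12]. Let $h$ be critical, let $V$ be a large $n\times n$ square, and put $L=\lfloor n/4\rfloor$. Choose $v$ within distance $\kappa$ of the centre of $V$ attaining the maximum in $m(L)$, and let $B=B_L(v)$.

Run stationary Gibbs samplers for $\pi_B^+$ and $\pi_B^-$, using the same sites and uniform variables as the samplers on $V$ and ignoring updates outside $B$. Their initial states, extended by safe states, are feasible on $V$. Let $t=\lfloor cLN\rfloor$, with $c$ from (6.4). Outside $\mathcal E(v,L,t)$, each of the two samplers agrees at $v$, at time $t$, with the sampler on $V$ started from its extension. If the samplers on $V$ have also coalesced, then the two values at $v$ are equal. Therefore
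$$\frac1{32\rho L}\ \le\ m(L)\ \le\ q\bigl(P(T_*>t)+2^{-cL}\bigr).$$

On the other hand, disjoint time intervals give independent chances of coalescence. So Markov's inequality gives
$$P(T_*>t)\le2^{-\lfloor t/\lceil2E[T_*]\rceil\rfloor}.$$
Comparing the two bounds, we find $E[T_*]\ge c\,t/\log L\ge cN^{3/2}/\log N$. So (C) holds at critical points. The statements about $\chi$ show that (R) and (C) exclude each other. ∎

**Proof of Corollary 4.3.** By Step 2 and Lemma 6.1, there is an $L\ge\rho$ with $R(L)\le L/(240\rho)$ for all $V$ and all boundary conditions. On a rectangle of size at most $L$, the perturbation changes each probability by a factor $e^{O(\varepsilon L^2)}$. For small $\varepsilon$, the perturbed field therefore has $R(L)\le L/(120\rho)$. Lemmas 6.2 and 6.3 complete the proof. ∎

## 8. Concluding remarks

Theorems 4.1 and 4.2 identify the order of the running time, but their constants are not of practical size. The proof of Lemma 6.1 only gains a power of a logarithm, so the resulting blocks are very large.

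Theorem 4.2 also does not locate the critical points of a given model. For the hard-core and two-type Widom–Rowlinson models on $\mathbb Z^2$, it gives $O(N\log N)$ convergence for every $a$ and almost every $h$. At the symmetric point $h=0$, which is where the Widom–Rowlinson model was simulated in [11], it says that this convergence persists exactly as long as the susceptibility is finite. Proper colourings have no safe state and are not covered.

Two dimensions are essential to the argument. In dimension $d$, the proof of Lemma 7.3 still controls $L\,m(L)$, but Lemma 5.1 would have to be applied with $k$ of order $L^{d-1}m(L)$. We do not know whether finite susceptibility implies exponential decay for periodic attractive interactions when $d\ge3$. Nor do we know whether the exceptional set in Theorem 4.2 is always countable.
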